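# Finite Memory Universal Coding of Individual Sequences with Respect to Parametric Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many states a deterministic time-invariant machine needs in order to code every long sequence within $\varepsilon$ per letter of the best source in a smooth $d$-parameter class. The sources are memoryless on $m$ letters, with positive probabilities and a compact convex parameter set. The answer depends on an arithmetic rank $\rho$ of the class, where $d+1\le\rho\le m$. Up to logarithmic factors it is

$$\varepsilon^{-\alpha},\qquad \alpha=\frac{3d}{2}-\frac{d^2}{\rho+d+1},$$

for almost all exponential and mixture families, for any class observed through almost any channel, and for all one-parameter exponential families with an algebraic statistic. For one parameter, the optimal $K$-state redundancy in these cases has exponent $(2\rho+4)/(3\rho+4)$, which runs from $4/5$ down to $2/3$. In the same cases, if $\rho>d+1$, machines that assign only distributions from the class need polynomially more states. For an arbitrary smooth class the formula holds up to a further factor that counts lattice points. Some classes have no exponent at all.

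## I. Problem setting

A machine has a finite set of states, an initial state, a next-state function $f(s,a)$, and a probability vector $q_s$ on $\{1,\dots,m\}$ for each state $s$. Reading the letter $a$ in state $s$ costs $-\ln q_s(a)$.

The machine competes with a *smooth class* $\{p_\theta:\theta\in\Theta\}$. Here $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and every $p_\theta(a)$ is positive. The map $\theta\mapsto p_\theta$ is $C^\infty$ near $\Theta$, and on $\Theta$ it is injective with derivative of rank $d$. The redundancy of the machine is

$$R=\limsup_{N\to\infty}\ \max_{a_1,\dots,a_N}\ \max_{\theta\in\Theta}\ \frac1N\sum_{i=1}^N\ln\frac{p_\theta(a_i)}{q_{s_{i-1}}(a_i)},\qquad s_i=f(s_{i-1},a_i).$$

Let $K(\varepsilon)$ be the least number of states that gives $R\le\varepsilon$. Let $K^*(\varepsilon)$ be the same quantity, possibly infinite, for *plug-in* machines, in which every $q_s$ belongs to the class.

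With unlimited memory, the leading term $\frac d2\ln N$ of the total regret depends only on the dimension [7], [8]. With finite memory, even the exponent depends on more. Consider the three-letter class $p_\theta\propto(1,e^{\theta},e^{\xi\theta})$, $0\le\theta\le1$. Theorem 3 below gives the following optimal $K$-state redundancies, up to logarithmic factors.

| | all machines | plug-in machines |
|---|---|---|
| $\xi$ rational | $K^{-4/5}$ | $K^{-4/5}$ |
| $\xi$ algebraic irrational | $K^{-10/13}$ | $K^{-3/4}$ |

Throughout, $\varepsilon$ is sufficiently small and $L=\ln(1/\varepsilon)$. Positive constants $c,C$ depend only on the class, and $|\cdot|$ is the Euclidean norm. An *exponential family* is a class $p_\theta(a)\propto\pi(a)\exp\langle\theta,F(a)\rangle$ in which $\pi(a)>0$ and the points $F(a)$ affinely span $\mathbb R^d$.

**The rank.** For $n\in\mathbb R^m$ put

$$t(n)=\sum_a n_a,\qquad \ell_\theta(n)=\sum_a n_a\ln p_\theta(a),\qquad g_\theta(n)=\nabla_\theta\,\ell_\theta(n).$$

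In these expressions a letter or a word stands for its vector of counts. Let

$$Z=\{n\in\mathbb Z^m:\ t(n)=0,\ g_\theta(n)=0\text{ for all }\theta\in\Theta\}.$$

These are the changes of counts that affect neither the length nor any likelihood ratio. Let $V=\mathbb R^m/\operatorname{span}Z$, with quotient norm $\|\cdot\|$. The image $\Gamma$ of $\mathbb Z^m$ is a lattice in $V$. The *rank* of the class is $\rho=\dim V$.

The map $(t,g_\theta)$ is defined on $V$ and is onto $\mathbb R^{1+d}$, so $k=\rho-1-d\ge0$. For an exponential family, $\rho-1$ is the dimension over $\mathbb Q$ of the span of the differences $F(a)-F(1)$. We write $u_\theta(n)=n-t(n)p_\theta\in V$. Since $g_\theta(p_\theta)=0$, we have $g_\theta(n)=g_\theta(u_\theta(n))$.

**Two scales.** We use a time $T$, a width $X$ and a resolution $\delta=T\sqrt\varepsilon$, chosen in one of two ways:

- the *general scale*, $T=\varepsilon^{-d/(\rho+d+1)}$ and $X=\sqrt T$;
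- the *plug-in scale*, $T=\varepsilon^{-d/(2\rho)}$ and $X=T$.

In both cases $T\to\infty$, $\delta\to0$, and

$$TX^k\delta^d=1. \tag{1}$$

The quantity $(\varepsilon\delta)^{-d}$ equals $\varepsilon^{-\alpha}$ in the first scale and $\varepsilon^{-\beta}$ in the second, where

$$\alpha=\frac{3d}2-\frac{d^2}{\rho+d+1},\qquad \beta=\frac{3d}2-\frac{d^2}{2\rho}.$$

Note that $\beta>\alpha$ exactly when $k>0$. Define

$$P_\theta=\{n\in V:|t(n)|\le T,\ \|u_\theta(n)\|\le X\},\qquad Q_\theta=\{n\in P_\theta:|g_\theta(n)|\le\delta\}.$$

The number of lattice points in $P_\theta$ is of order $TX^{\rho-1}$. By (1), the volume of $Q_\theta$ is of order one. Put $\nu(\theta)=\#(\Gamma\cap Q_\theta)\ge1$. We denote $\int_\Theta\nu(\theta)\,d\theta$ by $G(\varepsilon)$ in the general scale and by $G^*(\varepsilon)$ in the plug-in scale.

Sections III and IV prove that every smooth class satisfies

$$c\,\varepsilon^{-\alpha}/G(\varepsilon)\ \le\ K(\varepsilon)\ \le\ CL^{2m}\,G(\varepsilon)\,\varepsilon^{-\alpha}.$$

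Section V bounds $G$ for the classes named in the abstract. We need three elementary facts.

**Lemma 1:**

(a) Let $Q\subset V$ be a symmetric convex body and $\lambda\ge1$. Any translate of $\lambda Q$ contains at most $(4\lambda+1)^\rho\,\#(\Gamma\cap Q)$ lattice points. In particular, multiplying $\varepsilon$ by a constant changes $G$ and $G^*$ by bounded factors.

(b) There are $c_0,\gamma>0$ with the following property. If $y,\theta\in\Theta$ and $r$ is a probability vector with $|r-p_y|\le\gamma$, then every $r(a)\ge\gamma$ and

$$\ell_\theta(r)-\ell_y(r)\le\langle g_y(r),\theta-y\rangle-c_0|\theta-y|^2. \tag{2}$$

For an exponential family, (2) holds for every probability vector $r$.

(c) For a probability vector $r$, let $\hat\theta(r)$ minimize $|r-p_\theta|$ over $\Theta$. There is $\kappa>0$ such that, for all $r$ and $\theta$,

$$D(r\|p_\theta)\ge\kappa\left(|\theta-\hat\theta|^2+|r-p_{\hat\theta}|^2\right).$$

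**Proof:** (a) A volume argument covers $\lambda Q$ by $(4\lambda+1)^\rho$ translates of $Q/2$. Two lattice points in one translate differ by a point of $\Gamma\cap Q$.

(b) By compactness, $\theta\mapsto p_\theta$ is bi-Lipschitz. The remainder $\ell_\theta(a)-\ell_y(a)-\langle g_y(a),\theta-y\rangle$ is $O(|\theta-y|^2)$ for each $a$. Its mean under $p_y$ is $-D(p_y\|p_\theta)\le-2c_0|\theta-y|^2$, by Pinsker's inequality. This gives (2) for small $\gamma$. In an exponential family the remainder does not depend on $a$.

(c) The distance $|r-p_\theta|$ is at least $|r-p_{\hat\theta}|$ and at least $|p_\theta-p_{\hat\theta}|/2$. Apply Pinsker's inequality. ∎

## II. Candidate machines

**The counter with reset:** The machine of Rajwan and Feder [3] counts letters exactly and periodically starts afresh. For binary sequences its redundancy is of order $K^{-1/2}\log K$. Exact counting causes no rounding error, but the parameter must be learned again in every period.

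**The exponentially decaying memory (EDM) machine:** Meron and Feder [1], [2] keep a running estimate and round it after each letter. Against the Bernoulli class they obtain redundancy $O(K^{-2/3})$, and they use threshold sequences to prove a lower bound of order $K^{-4/5}$. The binary problem was pursued in [4], and the survey [6] records the same two exponents. For real-valued sequences under square loss, Dar and Feder [5] proved that $2/3$ is the right exponent. We know of no published treatment of general parametric classes.

**Plug-in machines:** A natural extension of the EDM machine updates an estimate of $\theta$ by a gradient step [11] and assigns the corresponding member of the class. With unlimited memory, plug-in codes can have the wrong coefficient of $\ln N$ [9]. Here the restriction changes the exponent.

The machine below combines exact counting with a running estimate, and it also assigns probabilities from outside the class. Takeuchi and Barron [8] likewise give a small weight to distributions outside the class, in order to attain the minimax regret. For exponential families, the number $\rho-1$ appears as a lattice dimension in the work of Iri and Kosut [10]. In their problem it governs a suboptimal code, while the optimal code depends only on $d$.

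## III. The "relay counter" machine

The machine consists of many short counters. Each has a base point $y\in\Theta$, and its content $n\in\Gamma$ represents the estimate

$$z(y,n)=y+\varepsilon g_y(n).$$

After about $T$ letters, a counter hands its estimate to another counter. The receiving counter starts at a content that represents almost the same estimate, rather than at zero. Thus the states used for exact counting also serve as the levels of the quantizer. The next lemma chooses the base points by Ruzsa's covering argument [12].

**Lemma 2:** In either scale there is a set $Y\subset\Theta$ with

$$\#Y\le\frac{C(\varepsilon\delta)^{-d}}{TX^{\rho-1}}\int_\Theta\nu$$

such that every $x\in\Theta$ has an *entry* $(y,n)\in Y\times\Gamma$ satisfying

$$|t(n)|\le2T,\qquad\|u_y(n)\|\le3X,\qquad|z(y,n)-x|\le3\varepsilon\delta.$$

For $\theta\in\Theta$ put $\omega(y)=\sqrt\varepsilon\,|\theta-y|+\varepsilon$. Then the entry also satisfies

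$$\frac{|z(y,n)-\theta|^2}{2\varepsilon}\le\frac{|x-\theta|^2}{2\varepsilon}+3T\omega(y). \tag{3}$$

**Proof:** For $x\in\Theta$, let $E_x$ be the union of the balls of radius $\varepsilon\delta$ around the points $z(x,n)$, $n\in\Gamma\cap P_x$. This set lies within $C\varepsilon X=o(\sqrt\varepsilon)$ of $x$. If the balls for $n$ and $n'$ meet, then $n-n'\in2Q_x$. By Lemma 1(a), no point lies in more than $C\nu(x)$ of the balls. Hence

$$\operatorname{vol}E_x\ge c\,TX^{\rho-1}(\varepsilon\delta)^d/\nu(x). \tag{4}$$

Choose a maximal $Y\subset\Theta$ for which the sets $E_y$ are disjoint.

Every $E_x$ meets some $E_y$ with $y\in Y$. Then $|x-y|\le C\varepsilon X$, and $|z(x,n_1)-z(y,n_2)|\le2\varepsilon\delta$ for some lattice points $n_1\in P_x$ and $n_2\in P_y$. Moreover,

$$|g_x(n_1)-g_y(n_1)|\le C\varepsilon XT\le C\delta^2\le\delta,\qquad \|u_x(n_1)-u_y(n_1)\|\le C\varepsilon XT\le X.$$

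So $(y,n_2-n_1)$ is an entry for $x$. Inequality (3) follows from $|z-\theta|^2-|x-\theta|^2\le2|z-x||z-\theta|$ and $|z-y|\le\sqrt\varepsilon$.

It remains to count $Y$. If $\theta\in\Theta$ and $|\theta-y|\le\sqrt\varepsilon$, then $Q_y\subset CQ_\theta$, so $\nu(y)\le C\nu(\theta)$. Since $\Theta$ is a convex body, these $\theta$ fill a volume of at least $c\varepsilon^{d/2}$. Therefore

$$\sum_{y\in Y}\nu(y)\operatorname{vol}E_y\le C\varepsilon^{-d/2}\int_\Theta\nu(\theta)\sum_{y:\,|y-\theta|\le\sqrt\varepsilon}\operatorname{vol}E_y\ d\theta\le C\int_\Theta\nu.$$

The last step holds because the sets in the inner sum are disjoint and lie within $2\sqrt\varepsilon$ of $\theta$. Now apply (4). ∎

We now describe the machine, using the general scale. Fix an entry for each $x\in\Theta$. To *jump to* $x\in\mathbb R^d$ means to move to the entry of $\Pi x$, the point of $\Theta$ nearest to $x$. A pair $(y,n)\in Y\times\Gamma$ is *live* if

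$$-2T\le t(n)<3T,\qquad \|u_y(n)\|\le2L\sqrt{\rho T}.$$

All entries are live, and the machine starts at one of them.

Let $u_{y,1},\dots,u_{y,\rho}$ be the coordinates of $u_y$ in an orthonormal basis of $V$. Put

$$B_y(n)=1+\varepsilon\,e^{-4t(n)/T}\sum_{j=1}^\rho\cosh\frac{u_{y,j}(n)}{\sqrt T},\qquad \Phi_y(n)=e^{\varepsilon|g_y(n)|^2/2}\,B_y(n).$$

The first factor of $\Phi_y$ makes the assigned probabilities follow the estimate. The factor $B_y$ is a small bet that the counts will be atypical. Its winnings pay for an early hand-over, and so a counter needs width only $L\sqrt T$ instead of $T$.

The input is read in blocks of $b=\lceil C_1L\rceil$ letters, with $C_1$ fixed below. Let $\hat w$ be the empirical distribution of a block $w$, and $H(\hat w)$ its entropy. At a live pair $(y,n)$, the machine assigns to $w$ a probability $q(w)$ proportional to

$$p_y(w)\frac{\Phi_y(n+w)}{\Phi_y(n)}+\varepsilon(b+1)^{-m}e^{-bH(\hat w)}. \tag{5}$$

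It then moves as follows.

1. Suppose $|\hat w-p_y|\le\gamma$. The machine moves to $(y,n+w)$ if this pair is live, and otherwise jumps to $z(y,n+w)$.
2. Suppose $|\hat w-p_y|>\gamma$. The machine jumps to $(1-\lambda)z(y,n)+\lambda\hat\theta(\hat w)$, where $\lambda=\kappa\varepsilon b$.

Both (5) and these rules depend on $w$ only through its counts. The machine can therefore work letter by letter. It stores $(y,n)$ and the counts in the unfinished block, and it assigns the conditional probabilities of $q$.

**Theorem 1:** Every smooth class satisfies $K(\varepsilon)\le CL^{2m}G(\varepsilon)\,\varepsilon^{-\alpha}$. Every exponential family also satisfies $K^*(\varepsilon)\le C\,G^*(\varepsilon)\,\varepsilon^{-\beta}$.

**Proof:** The relay counter has at most

$$\#Y\cdot CT(L\sqrt T)^{\rho-1}(b+1)^m\le CL^{2m}G(\varepsilon)\,\varepsilon^{-\alpha}$$

states. By Lemma 1(a), it suffices to show that its redundancy is $O(\varepsilon)$.

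*Normalization.* The function $\Phi_y$ is a positive combination of the functions

$$\phi(n)=\exp\left(\tfrac\varepsilon2|g_y(n)|^2+\langle v,u_y(n)\rangle-4\|v\|^2t(n)\right),\qquad \|v\|\in\{0,T^{-1/2}\}.$$

Adding a letter $a$ changes the exponent by $\zeta(a)+O(\varepsilon)-4\|v\|^2$, where

$$\zeta(a)=\varepsilon\langle g_y(n),g_y(a)\rangle+\langle v,u_y(a)\rangle.$$

The variable $\zeta$ has mean zero under $p_y$. Within $b$ letters of a live pair we have $|g_y(n)|\le CL\sqrt T=o(\varepsilon^{-1/2})$, so $|\zeta|\le\sqrt\varepsilon+2\|v\|$. Hoeffding's lemma gives $\mathbb E e^{\zeta}\le\exp(\varepsilon+4\|v\|^2)$. Hence

$$\sum_a p_y(a)\Phi_y(n+a)\le e^{C\varepsilon}\Phi_y(n).$$

By iteration, the first terms of (5) sum over $w$ to at most $e^{C\varepsilon b}$. The second terms sum to at most $\varepsilon$, since there are at most $(b+1)^m$ types. So $q(w)$ is at least $e^{-C\varepsilon b}$ times (5).

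*A potential.* Fix the competitor $\theta$ and define

$$\Psi(y,n)=\frac{|z(y,n)-\theta|^2}{2\varepsilon}+\ln B_y(n)+4\,(t(n)-3T)\,\omega(y).$$

When $t(n)\ge-2T$, the last term is at least $-C\delta\ge-1$. On live pairs, $-1\le\Psi\le C/\varepsilon$.

At an entry, the last term is at most $-4T\omega(y)$, and $\ln B_y(n)\le C\varepsilon\le T\omega(y)$. We also have $|\Pi x-\theta|\le|x-\theta|$. So (3) gives

$$\Psi(\text{after a jump to }x)\le\frac{|x-\theta|^2}{2\varepsilon}. \tag{6}$$

We claim that every block satisfies

$$\ell_\theta(w)-\ln q(w)+\Psi(\text{next pair})-\Psi(y,n)\le C\varepsilon b. \tag{7}$$

*Rule 1.* Expanding the square gives

$$\Psi(y,n+w)-\Psi(y,n)=\langle g_y(w),y-\theta\rangle+\ln\frac{\Phi_y(n+w)}{\Phi_y(n)}+4b\,\omega(y).$$

Use the first term of (5), and apply (2) with $r=\hat w$. With $(y,n+w)$ as the next pair, the left side of (7) is at most

$$b\left(-c_0|\theta-y|^2+4\sqrt\varepsilon\,|\theta-y|+C\varepsilon\right)\le C'\varepsilon b.$$

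Suppose that $(y,n+w)$ is not live. If $t(n+w)\ge3T$, the last two terms of $\Psi$ are nonnegative. Otherwise some $|u_{y,j}(n+w)|$ exceeds $2L\sqrt T$. Then $\ln B_y(n+w)\ge L-13$, and the sum of those two terms is again nonnegative. In both cases (6) shows that the jump does not increase $\Psi$.

*Rule 2.* Write $z=z(y,n)$ and $x=(1-\lambda)z+\lambda\hat\theta$. The second term of (5) gives

$$\ell_\theta(w)-\ln q(w)\le-bD(\hat w\|p_\theta)+L+m\ln(b+1)+C\varepsilon b.$$

Since $\lambda\le1/2$,

$$|x-\theta|^2-|z-\theta|^2\le\lambda|\hat\theta-\theta|^2-\tfrac\lambda2|\hat\theta-z|^2.$$

By (6) and Lemma 1(c), the left side of (7) is therefore at most

$$-\kappa b\left(|\hat w-p_{\hat\theta}|^2+\tfrac14|\hat\theta-z|^2\right)+2L.$$

The bracket is bounded below by a positive constant independent of $C_1$, because

$$\gamma<|\hat w-p_y|\le|\hat w-p_{\hat\theta}|+C|\hat\theta-z|+o(1).$$

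A large $C_1$ makes the bound negative. This proves (7).

Now sum (7) over the blocks. An unfinished last block costs $O(L)$, by the second term of (5). The total regret on any $N$ letters is thus at most $C\varepsilon N+C/\varepsilon$, which proves the first assertion.

*Plug-in machines.* For an exponential family, use the plug-in scale and omit the blocks and the bet. In state $(y,n)$, assign $p_{\Pi z}$, where $z=z(y,n)$. Add each letter to $n$, and jump to the current estimate as soon as $t(n)\ge3T$. Every reachable content has $\|n\|\le CT$, so there are at most $CT^\rho\,\#Y\le CG^*(\varepsilon)\varepsilon^{-\beta}$ states.

Use the potential $\psi(z)+4(t(n)-3T)\omega(y)$, where

$$\psi(z)=\frac{|z-\theta|^2-|z-\Pi z|^2}{2\varepsilon},\qquad \nabla\psi(z)=\frac{\Pi z-\theta}{\varepsilon}.$$

Since $\Pi$ is 1-Lipschitz, a letter $a$ increases $\psi$ by at most $\langle g_y(a),\Pi z-\theta\rangle+C\varepsilon$. Inequality (2) and the bound $|\Pi z-y|\le\sqrt\varepsilon$ give

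$$\ell_\theta(a)-\ell_{\Pi z}(a)\le\langle g_y(a),\theta-\Pi z\rangle-c_0|\theta-y|^2+C\varepsilon.$$

So the regret plus the change in potential is $O(\varepsilon)$ per letter. Finally,

$$|\Pi z-\theta|^2\le2\varepsilon\psi(z)\le|z-\theta|^2,$$

and so (3) shows that jumps do not increase the potential. ∎

## IV. Lower bound

**Theorem 2:** Every smooth class satisfies

$$K(\varepsilon)\ge c\,\varepsilon^{-\alpha}/G(\varepsilon),\qquad K^*(\varepsilon)\ge c\,\varepsilon^{-\beta}/G^*(\varepsilon).$$

The proof uses a weak, random version of the threshold sequences of [1]. Its bias is large enough to hold the machine near $p_\theta$, yet small enough that $T$ letters look nearly independent. We show that during those letters the state must record the score $g_\theta$ to within $O(\delta)$. States are labelled by extremal paths, an idea also used in lower bounds for approximate counting [13].

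**Proof:** Take a $K$-state machine with $R\le\varepsilon$. Use the general scale for the first assertion and the plug-in scale for the second. Delete the unreachable states. All $q_s(a)$ are then positive.

*Labels.* For $\theta\in\Theta$, give the transition $(s,a)$ the weight $\ell_\theta(a)-\ln q_s(a)-\varepsilon$. No cycle has positive weight, since repeating it would give $R>\varepsilon$. Hence the largest weight $W_\theta(s)$ of a path from the initial state to $s$ is finite, and

$$\sigma_\theta(s,a):=W_\theta(f(s,a))-W_\theta(s)-\ell_\theta(a)+\ln q_s(a)+\varepsilon\ \ge0. \tag{8}$$

*The input.* Fix $\theta$ at distance at least $\sqrt\varepsilon$ from the boundary of $\Theta$, and write $p=p_\theta$. Put

$$\tau=\sqrt{\gamma/(8T)},\qquad v_s=\frac{p-q_s}{|p-q_s|},$$

with $v_s=0$ if $q_s=p$. The input comes in rounds of $M=\lfloor T\rfloor$ letters. Each round begins with an independent choice of a probability vector $r$:

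- for the first assertion, $r=p$;
- for the second, $r$ is uniform on $\{r:t(r)=1,\ g_\theta(r)=0,\ |r-p|\le\gamma\}$.

In state $s$, the next letter is drawn from $r+\tau v_s$. This is a probability vector because $\tau\le\gamma$.

In both cases $\sum_a r(a)\ln(p(a)/q_s(a))\ge0$. In the first case the sum is a divergence. In the second, it follows from (2), because $q_s$ lies in the class and $g_\theta(r)=0$. Since $(x-x')\ln(x/x')\ge(x-x')^2$ on $(0,1]^2$, we obtain

$$\sum_a(r+\tau v_s)(a)\ln\frac{p(a)}{q_s(a)}\ge\tau|p-q_s|. \tag{9}$$

The states at the starts of rounds form a finite Markov chain. Draw $s_0$ from a stationary law of this chain. Consider one round, with states $s_0,\dots,s_M$ and letters $a_1,\dots,a_M$. Since $s_M$ and $s_0$ have the same law, the labels cancel when we sum (8) over the round and take expectations. With (9), this gives

$$\mathbb E\sum_{i<M}|p-q_{s_i}|\le\varepsilon M/\tau. \tag{10}$$

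*The state records the score.* Obtain $\theta^+$ and $\theta^-$ by changing the $j$th coordinate of $\theta$ by $\pm\sqrt\varepsilon$. Then $\ell_{\theta^+}(a)+\ell_{\theta^-}(a)=2\ell_\theta(a)+O(\varepsilon)$. The same cancellation, together with (9), gives

$$\mathbb E\sum_{i<M}(\sigma_{\theta^+}+\sigma_{\theta^-})(s_i,a_{i+1})\le C\varepsilon M.$$

Define $h(s)\in\mathbb R^d$ by $h_j(s)=(W_{\theta^+}(s)-W_{\theta^-}(s))/(2\sqrt\varepsilon)$. Subtracting the two instances of (8) yields

$$h_j(f(s,a))-h_j(s)=g_\theta(a)_j+O(\sqrt\varepsilon)+\frac{\sigma_{\theta^+}(s,a)-\sigma_{\theta^-}(s,a)}{2\sqrt\varepsilon}.$$

Let $n_i\in\Gamma$ be the image of the counts of $a_1,\dots,a_i$. Both $\sigma_{\theta^+}$ and $\sigma_{\theta^-}$ are nonnegative, so their difference is bounded in absolute value by their sum. Hence

$$\mathbb E\,|h(s_i)-h(s_0)-g_\theta(n_i)|\le C\delta\qquad(i\le M). \tag{11}$$

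Let $I$ be an independent uniform integer in $[M/2,M-1]$. By (10), (11) and Markov's inequality, there is a constant $C_2$ such that, with probability at least $3/4$,

$$|q_{s_I}-p|\le C_2\varepsilon\sqrt T,\qquad |h(s_I)-h(s_0)-g_\theta(n_I)|\le C_2\delta. \tag{12}$$

*Removing the bias.* Let $\mathbb P_0$ be the law under which $s_0,r,I$ are chosen as before, but the letters are independent with distribution $r$. By the chain rule, the divergence of the biased law from $\mathbb P_0$ is at most $M\tau^2/\gamma\le1/8$. Their total variation distance is therefore at most $1/4$, so (12) has $\mathbb P_0$-probability at least $1/2$.

For a suitable $C_3$, the event

$$\|u_\theta(n_I)\|\le C_3X \tag{13}$$

has $\mathbb P_0$-probability at least $3/4$. This is Chebyshev's inequality in the general scale, and it is automatic in the plug-in scale. Fix a value of $s_0$ for which (12) and (13) hold together with conditional probability at least $1/4$. Under $\mathbb P_0$, this conditioning does not affect the law of $n_I$.

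*Counting states.* All $r(a)$ are at least $\gamma$. Stirling's formula therefore bounds the probability of a count vector $n\in\mathbb Z^m$ after $i$ letters by

$$Ci^{-(m-1)/2}\exp(-c|n-ir|^2/i).$$

Summing over a coset of $Z$ gives, for $n\in\Gamma$,

$$\mathbb P_0(n_i=n\mid r)\le Ci^{-(d+k)/2}\exp(-c\|n-ir\|^2/i).$$

In the plug-in case, the image of $r$ in $V$ has bounded density on an affine space of dimension $k$. Averaging over $r$ then gains a factor $Ci^{-k/2}$. Since $n_I$ determines $I$, in both cases

$$\mathbb P_0(n_I=n)\le CT^{-1-d/2}X^{-k}.$$

For a given value of $s_I$, the values of $n_I$ allowed by (12) and (13) lie in one translate of $CQ_\theta$. By Lemma 1(a), there are at most $C\nu(\theta)$ of them. To account for probability $1/4$, we must have

$$\#\{s:|q_s-p_\theta|\le C_2\varepsilon\sqrt T\}\ge c\,T^{1+d/2}X^k/\nu(\theta).$$

Integrate over the admissible $\theta$, which fill at least half of $\Theta$. Each state is counted on a set of volume at most $C(\varepsilon\sqrt T)^d$. By the Cauchy–Schwarz inequality, $\int1/\nu\ge c/\int_\Theta\nu$. Using (1), we conclude that

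$$K\ge\frac{c\,\varepsilon^{-d}\,TX^k}{\int_\Theta\nu}=\frac{c\,(\varepsilon\delta)^{-d}}{\int_\Theta\nu}.\qquad∎$$

## V. Matching the bounds

Write $K(\varepsilon)\approx\varepsilon^{-\alpha}$ if the ratio of the two sides lies between $L^{-C}$ and $L^C$. "Almost every" refers to Lebesgue measure.

**Theorem 3:**

(a) An exponential family satisfies

$$c\varepsilon^{-\alpha}\le K(\varepsilon)\le CL^{2m}\varepsilon^{-\alpha},\qquad c\varepsilon^{-\beta}\le K^*(\varepsilon)\le C\varepsilon^{-\beta}$$

in each of these cases:

- for almost every statistic $F$, where $\rho=m$;
- when $d=1$ and all values of $F$ are algebraic;
- when $F$ has rational coordinates, where $\rho=d+1$.

(b) Let $\{\pi_\theta\}$ be a smooth class on $m_0\le m$ letters, with zero probabilities allowed. For almost every channel matrix $A$ from $m_0$ letters to $m$ letters, the class $p_\theta=A\pi_\theta$ has rank $m$ and satisfies

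$$K(\varepsilon)\approx\varepsilon^{-\alpha},\qquad K^*(\varepsilon)\ge cL^{-3}\varepsilon^{-\beta}.$$

In particular, this holds for the class of all mixtures of almost any $d+1\le m$ sources.

(c) Let $m=3$ and $d=1$, and regard $g_\theta$ as a vector in $\mathbb R^3$. If $\det(g_\theta,g_\theta',g_\theta'')\ne0$ on $\Theta$, then $K(\varepsilon)\approx\varepsilon^{-13/10}$. This covers the mixtures of any two positive ternary sources whose three likelihood ratios are distinct and different from 1.

**Proof:** By Theorems 1 and 2, it suffices to bound $\int_\Theta\nu$.

(a) Extend $F$ linearly to count vectors. Then $g_\theta(n)=F(n)-t(n)\mu(\theta)$, where $\mu(\theta)=F(p_\theta)$ is bi-Lipschitz on $\Theta$. We show that $\int\nu=O(1)$ in both scales, provided that

$$|F(n)|\ge c\|n\|^{-(k+1)/d}\quad\text{for all nonzero }n\in\Gamma\text{ with }t(n)=0. \tag{14}$$

A vector with $t(n)=t\ne0$ lies in $Q_\theta$ for a set of $\theta$ of volume at most $C(\delta/|t|)^d$. To count the vectors that occur, cover $\Theta$ by $O(|t|^d)$ cells of diameter $1/|t|$. If $\theta$ and $\theta_0$ share a cell and $n\in Q_\theta$, then $\|u_{\theta_0}(n)\|\le CX$ and $|g_{\theta_0}(n)|\le C$. For the given $t$, this slab contains $O(X^k)$ lattice points. So all the vectors with $t\ne0$ together contribute $O(TX^k\delta^d)=O(1)$.

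For $t=0$, note that (1) gives $\delta\le X^{-(k+1)/d}$. By (14), a small constant multiple of $Q_\theta$ contains no nonzero lattice point with $t=0$. Lemma 1(a), applied in the hyperplane $t=0$, shows that $Q_\theta$ contains $O(1)$ such points.

It remains to verify (14) in the three cases.

*Almost every $F$.* Fix a nonzero $n\in\mathbb Z^m$ with $t(n)=0$. In a bounded box of statistics, the condition $|F(n)|\le|n|^{-(m-d)/d}$ has measure $O(|n|^{-m})$. This is summable over a lattice of rank $m-1$. Also $F(n)\ne0$ almost everywhere. So almost everywhere $\rho=m$, and the Borel–Cantelli lemma gives (14).

*Rational $F$.* Here $k=0$. Whenever $k=0$, the map $F$ is a linear isomorphism from the hyperplane $t=0$ of $V$ onto $\mathbb R^d$, and (14) is immediate.

*Algebraic $F$, with $d=1$ and $k\ge1$.* A basis of $\Gamma\cap\{t=0\}$ is mapped by $F$ to $k+1$ real algebraic numbers that are linearly independent over $\mathbb Q$. Dividing by the first gives $1,\xi_1,\dots,\xi_k$. Schmidt's theorem [14] states that, for such numbers and any $\eta>0$, only finitely many nonzero $j\in\mathbb Z^k$ bring $\sum_i j_i\xi_i$ within $|j|^{-k-\eta}$ of an integer. Taking $\eta=1$ gives (14).

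(b) Almost every $A$ is injective and has positive entries, so $\{A\pi_\theta\}$ is a smooth class. Countably many closed balls of such matrices cover them all. Let $A$ be uniform on one of these balls, and fix $\theta$.

Put $p=A\pi_\theta$ and $D_j=A\,\partial_j\pi_\theta$. The vectors $\pi_\theta,\partial_1\pi_\theta,\dots,\partial_d\pi_\theta$ are linearly independent, uniformly in $\theta$. Hence $(p,D_1,\dots,D_d)$ has uniformly bounded density and support in $\{t=1\}\times\{t=0\}^d$. Also $p(a)\ge c$.

For $n\in\mathbb Z^m$, put $v=n-t(n)p$ and $w(a)=v(a)/p(a)$. Then $g_\theta(n)_j=\langle D_j,w\rangle$. Since $\langle p,w\rangle=0$, the component of $w$ orthogonal to the constants has length at least $c|v|$. For given $p$, the set of $(D_j)$ in the support with $|g_\theta(n)|\le\delta$ therefore has measure at most $C\varphi(v)$, where

$$\varphi(v)=\min\{1,(\delta/|v|)^d\}.$$

The same computation shows that a nonzero $n$ with $t(n)=0$ almost surely has $g_\theta(n)\ne0$. So $\rho=m$ almost surely.

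The nonzero vectors with $t=0$ contribute to $\mathbb E\,\nu(\theta)$ at most

$$C\sum_{t(n)=0,\ 0<|n|\le X}\varphi(n)\le CL\delta^dX^k.$$

For each $t\ne0$, change variables from $p$ to $v=n-tp$. The Jacobian is $|t|^{-(m-1)}$, and each $v$ arises from $O(|t|^{m-1})$ vectors $n$. The contribution of this $t$ is therefore at most

$$C\int_{t(v)=0,\ |v|\le X}\varphi(v)\,dv\le CL\delta^dX^k.$$

Summing over $|t|\le T$ and using (1) gives $\mathbb E\int\nu\le CL$ in both scales. Apply Markov's inequality and the Borel–Cantelli lemma along $\varepsilon=2^{-j}$. Almost surely, $G$ and $G^*$ are $O(L^3)$ along this sequence, and Lemma 1(a) extends the bound to all small $\varepsilon$.

For mixtures, let $\pi_\theta$ range over the whole simplex on $d+1$ letters.

(c) The determinant condition gives $Z=\{0\}$. So $\rho=3$, $T=X^2$ and $\delta=X^{-3}$.

For $n\ne0$, put $\chi(\theta)=g_\theta(n)$. At every $\theta$, one of $|\chi|,|\chi'|,|\chi''|$ is at least $c|n|$, and the first three derivatives of $\chi$ are $O(|n|)$. So $\Theta$ splits into $O(1)$ intervals, on each of which one of these three quantities stays above $c|n|/2$. Intervals on which this quantity is $|\chi|$ miss the set $\{|\chi|\le\delta\}$. On the others, $\chi$ has at most two monotone pieces. It follows that, for any $\lambda>0$,

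$$\operatorname{vol}\{|\chi|\le\delta\}\le C\sqrt{\delta/|n|},\qquad \operatorname{vol}\{|\chi|\le\delta,\ |\chi'|\ge\lambda\}\le C\delta/\lambda. \tag{15}$$

If $n\in Q_\theta$, then $\chi'(\theta)=-t(n)J_\theta+O(X)$, where $J_\theta\ge c$ is the Fisher information. Suppose first that $|t|\ge C_4X$, with $C_4$ large. Then $n$ contributes $O(\delta/|t|)$ to $G$. For each such $t$, there are $O(|t|X)$ lattice points within $X$ of the curve $\{tp_\theta\}$. The total contribution is $O(TX\delta)=O(1)$.

The remaining vectors have $|n|\le CX$. Points $\theta$ with $|\chi'(\theta)|\ge1$ contribute $O(X^3\delta)=O(1)$ in all.

If instead $|\chi(\theta)|\le\delta$ and $|\chi'(\theta)|<1$, then $n$ is within $O(1)$ of the line spanned by $g_\theta\times g_\theta'$. These lines sweep out a cone over a curve of finite length. So there are $O(S^2)$ such vectors with $S\le|n|<2S$. By (15), they contribute $O(S^{3/2}\sqrt\delta)$. The sum over dyadic $S\le CX$ is $O(1)$. Hence $G=O(1)$.

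For the mixture $(1-\theta)p^0+\theta p^1$ we have $g_\theta(a)=1/(\theta+c_a)$, where $c_a=p^0(a)/(p^1(a)-p^0(a))$. The $c_a$ are distinct, so the determinant is a nonzero multiple of a nonvanishing Vandermonde determinant. ∎

**Remark 1:** For $d=1$, the classes in Theorem 3 have optimal redundancy $K^{-(2\rho+4)/(3\rho+4)}$, up to logarithmic factors. Every $\rho\ge2$ occurs: let the values of $F$ be the square roots of $\rho$ distinct primes. The exponents are $4/5,\,10/13,\,3/4,\dots$, and they decrease to $2/3$. So the two exponents of [1] are the first term and the limit of a sequence of optimal exponents.

**Remark 2:** Some arithmetic restriction is necessary in Theorem 3. Let $K_\xi$ refer to the example in Section I. If $|\xi-\xi'|\le\varepsilon$, the log-probabilities of the two classes differ by at most $\varepsilon$, so $K_\xi(2\varepsilon)\le K_{\xi'}(\varepsilon)$.

Fix $j$. By Theorem 3(a), the set of $\xi$ with $K_\xi(\varepsilon)\le\varepsilon^{-1.26}$ for some $\varepsilon<1/j$ contains a neighborhood of every rational. The set with $K_\xi(\varepsilon)\ge\varepsilon^{-1.29}$ for some $\varepsilon<1/j$ contains a neighborhood of every algebraic irrational. By Baire's theorem, some $\xi$ lies in all these sets. For that $\xi$, the ratio $\ln K_\xi(\varepsilon)/L$ has no limit.

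**Remark 3:** The results concern deterministic machines and probabilities bounded away from zero. They cover the Bernoulli class on any closed subinterval of $(0,1)$, but not the endpoints allowed in [1]. We do not know whether the logarithmic factors are needed when $\rho>d+1$.
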